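\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\vspace{0.4cm}\noindent{\bf #1}\quad}
\newcommand{\pf}{\vspace{0.2cm}\noindent Proof: }

\begin{document}

\title{A Criterion for Kharitonov Vertex Tests of\\ Convex Performance Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider specifications which require a feedback loop to tolerate a compact convex set of complex gains that varies continuously with frequency. For a proper controller whose poles are stable or at the origin, we prove that such a specification can be tested at the Kharitonov denominators of every strictly proper interval plant if and only if an associated family of sets is a union of frequency responses of the form $p(s)/(a^2-s^2)$. Otherwise no prescribed finite set of test points suffices, even on a single edge. The same criterion governs the numerators when the controller is minimum phase and the reciprocal gains form a compact convex set. For minimum-phase controllers with poles as above, it follows that the worst weighted sensitivity always occurs at a Kharitonov plant exactly when the controller is $c/s^l$ and the (rational) weight has constant modulus.
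\end{abstract}

\section{Introduction}

By Kharitonov's theorem \cite{Khar}, four polynomials decide the stability of a real interval family of any degree. Once the family is placed in a feedback loop, the general results provide only edges as testing sets \cite{Bart,CB,DTV}, and much work has gone into finding cases where vertices are still enough. Sixteen plants decide the $H^\infty$ norm of an interval plant \cite{CDB} and its stabilization by a first-order compensator \cite{BHKT}. Vertex results are also known for sensitivity peaks and for special classes of weights \cite{HTB,HT,AHW}. Wang \cite{Wang} showed that twelve plants give the worst sensitivity under unity feedback. For the stability of a segment of polynomials there is a complete explanation, namely Rantzer's description of convex directions \cite{Ran}. For frequency-dependent performance specifications, we know only of sufficient conditions and counterexamples in the literature.

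This paper gives a necessary and sufficient condition for convex specifications. These ask the loop to tolerate, at each frequency, a compact convex set of complex gains (or of reciprocal gains). The sets vary continuously, but need not be discs or depend rationally on frequency. Their shape decides the matter: vertices suffice if and only if the sets, multiplied by a factor coming from the controller, are filled by the frequency responses of functions
\[
\frac{p(s)}{a^2-s^2},\qquad a>0,\quad p\text{ a real polynomial}.
\]
When this condition fails, no closed proper subset of an edge, fixed in advance, is a valid testing set. For uncertain denominators we assume that the poles of the controller are stable or at the origin. For uncertain numerators we assume that its zeros are stable. The usual PI, filtered PID and lead-lag controllers satisfy both assumptions.

The functions above generally have an unstable pole. Sufficiency therefore rests on a vertex lemma for polynomials with one unstable root, which we obtain by the phase argument of \cite{Ran}, also used in \cite{Wang}. The main work is necessity. A separation argument produces a finite obstruction, and we realize it as the residues of a lightly damped plant with one uncertain coefficient. As an application, we show that among controllers satisfying both assumptions, and rational weights, Wang's theorem is the only exact vertex theorem for the weighted sensitivity norm, up to gains, integrators and all-pass weights.

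\section{Main Results}

An interval plant of order $n$ is a family $g/f$, $f\in K_f$, $g\in K_g$, in which each real coefficient ranges independently over a compact interval, possibly a point. We always assume that $\deg g<n=\deg f$ and that $f$ has a positive leading coefficient. If $[\underline{a_i},\overline{a_i}]$ are the intervals of $K_f$, put
\[
\begin{array}{ll}
\alpha_1=\underline{a_0}+\overline{a_2}s^2+\underline{a_4}s^4+\cdots,&
\alpha_2=\overline{a_0}+\underline{a_2}s^2+\overline{a_4}s^4+\cdots,\\[2pt]
\beta_1=\underline{a_1}s+\overline{a_3}s^3+\underline{a_5}s^5+\cdots,&
\beta_2=\overline{a_1}s+\underline{a_3}s^3+\overline{a_5}s^5+\cdots.
\end{array}
\]
The four sums $\alpha_i+\beta_{i'}$ are the Kharitonov polynomials of $K_f$. Together with those of $K_g$ they give the sixteen Kharitonov plants. The controller is a nonzero proper real rational function $C=N/M$ with $M$ monic, and
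\[
S=\frac{Mf}{Mf+Ng},\qquad T=1-S.
\]
When a function of $s$ is regarded as a function of frequency, we put $s=j\omega$ and $x=\omega^2$. Nonzero constants count as Hurwitz polynomials.

Call a function on $[0,\infty]$ \emph{regular} if it has a continuous logarithm that is real at $0$ and at $\infty$. Regular functions form a multiplicative group. Regularity is preserved by homotopies through zero-free functions that are real at both ends. By the argument principle, a real polynomial $q$ with $q(0)>0$ is Hurwitz of degree $\nu$ if and only if $q/(1+s)^\nu$ is regular.

Let $D(\omega)\subset\mathbb C$, $0\le\omega\le\infty$, be nonempty compact convex sets, continuous in the Hausdorff metric, with $D(0)$ and $D(\infty)$ symmetric about the real axis. A \emph{selection} is a continuous function $d(\omega)\in D(\omega)$ that is real at both ends. Every point of $D(\omega)$, required to be real if $\omega\in\{0,\infty\}$, lies on a selection. To see this, take a continuous curve through the point with real end values, and apply the nearest-point projections onto the sets $D(\omega)$. We consider two specifications for the plant $g/f$:
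\begin{align}
\frac{Mf+dNg}{(1+s)^{n+\deg M}}&\quad\text{is regular for every selection }d,\tag{I}\\
\frac{dMf+Ng}{(1+s)^{n+\deg M}}&\quad\text{is regular for every selection }d.\tag{II}
\end{align}
They are the Nyquist conditions for the loop gains $dCg/f$ and $d^{-1}Cg/f$.

For example, let $W_1,W_2$ be stable proper real rational weights, let $\gamma>\|W_1\|_\infty$, and take the discs
\begin{equation}\label{mixed}
D(\omega)=\{z:\ \gamma^2|z-1|^2\le |W_1(j\omega)|^2|z|^2+|W_2(j\omega)|^2\}.
\end{equation}
Then (I) says that the loop is stable and $\|(W_1S,W_2T)\|_\infty<\gamma$. Indeed, the selection $d=1$ gives stability, all selections are homotopic to it, and $Mf+zNg=0$ means $S=z/(z-1)$, $T=1/(1-z)$. If $\gamma>\|W_2\|_\infty$, the same requirement is (II), with the weights interchanged in (\ref{mixed}). In particular, $\|WT\|_\infty<\gamma$ has the form (I), and $\|WS\|_\infty<\gamma$ has the form (II), at every level $\gamma>0$.

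We use the following hypotheses and notation.
\begin{itemize}
\item[(H$_{\rm I}$)] $M=s^lU$ with $U$ Hurwitz. If $l>0$, then $N(0)D(0)$ lies in the open right half plane. Put $H=N/U$ and $r=\lceil l/2\rceil$.
\item[(H$_{\rm II}$)] $N$ is Hurwitz with positive coefficients, and $D(\infty)$ lies in the open right half plane. Put $H=M/N$ and $r=\lceil e/2\rceil$, where $e=\deg M-\deg N$.
\end{itemize}
Up to a change of sign of $N$ and $g$, the conditions on $D(0)$ and $D(\infty)$ exclude only specifications that no plant meets. In both cases $H$ has no imaginary poles and $H(j\omega)=O(\omega^{2r})$ at infinity. Put
\[
L(\omega)=H(j\omega)D(\omega).
\]

An \emph{arc} is a function $k(s)=p(s)/(a^2-s^2)$ with $a>0$ and $p$ a real polynomial. Real polynomials are thus arcs. We say that $L$ is \emph{swept} if, for every $\omega_0\in(0,\infty)$ and $k_0\in L(\omega_0)$, there is an arc $k$ such that
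\[
k(j\omega_0)=k_0,\qquad k(j\omega)\in L(\omega)\quad\text{for all }\omega\in(0,\infty).
\]

\head{Lemma 2.1 \cite{Das}} For each real $\omega$, the set $\{f(j\omega):f\in K_f\}$ is the rectangle whose corners are the values of the four Kharitonov polynomials.

\vspace{0.2cm}
Interval polynomials with a prescribed root distribution were studied in \cite{KM}. We need only the following case.

\head{Lemma 2.2} Let $Q_0,Q_1$ be real polynomials whose difference is even or odd. Suppose that both functions $Q_i/((a^2-s^2)(1+s)^\nu)$ are regular, for some $a>0$ and some integer $\nu\ge0$. Then no convex combination of $Q_0$ and $Q_1$ vanishes at a point $j\omega$, $\omega>0$.

\pf Each $Q_i$ has degree $\nu+2$, and its argument increases by $\nu\pi/2$ on $[0,\infty)$. Hence $Q_i=(b_i-s)h_i$, where $b_i>0$ and $h_i$ is Hurwitz with positive coefficients. If $\nu=0$, then $\re Q_i(j\omega)>0$ and we are done. So let $\deg h_i\ge2$.

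The argument $\vartheta$ of $h_i(j\omega)$ satisfies Rantzer's inequality \cite{Ran}
\begin{equation}\label{phase}
\vartheta'(\omega)>\frac{|\sin2\vartheta(\omega)|}{2\omega},\qquad\omega>0.
\end{equation}
Indeed, a linear factor gives equality. For a factor $q=s^2+c_1s+c_0$ with $c_0,c_1>0$, the two sides are $c_1(c_0+x)/|q|^2$ and $c_1|c_0-x|/|q|^2$. Now factor $h_i$ with at least one quadratic factor, and use the subadditivity of $|\sin|$.

The argument of $Q_i$ is $\vartheta-\zeta$, where $\zeta=\arctan(\omega/b_i)$ and $\zeta'=\sin2\zeta/(2\omega)$. Whenever $Q_i(j\omega)$ is real or imaginary we have $|\sin2\vartheta|=\sin2\zeta$, so $(\arg Q_i)'>0$ by (\ref{phase}).

Suppose that a convex combination vanishes at $j\omega_0$, and that $Q_1-Q_0$ is even. Then $Q_0(j\omega)$ and $Q_1(j\omega)$ have the same imaginary part $Y(\omega)$, and at $\omega_0$ they are real with opposite signs. The two derivatives $(\arg Q_i)'(\omega_0)=Y'(\omega_0)/Q_i(j\omega_0)$ cannot both be positive, a contradiction. If the difference is odd, interchange the roles of the real and imaginary parts. \hfill$\Box$

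\vspace{0.3cm}
The next three lemmas construct a counterexample from a family that is not swept. For $x=\omega^2>0$ and $v\in\mathbb R^3$ define
\[
\Gamma(x)=\Big\{\Big(1,\ \re k,\ \frac{\im k}{\omega}\Big):k\in L(\omega)\Big\},\qquad
\varphi(x,v)=\min_{\kappa\in\Gamma(x)}v\cdot\kappa .
\]
The function $\varphi$ is continuous. It is concave and positively homogeneous in $v$, and $\varphi(x,v+t\mathbf e)=\varphi(x,v)+t$ for $\mathbf e=(1,0,0)$.

\head{Lemma 2.3} Suppose $L$ is not swept. Then there are distinct positive numbers $x_0,x_1,\dots,x_J$, with $1\le J\le2r+4$, and vectors $v_1,\dots,v_J\in\mathbb R^3$, such that
\begin{equation}\label{signs}
\varphi(x_i,v_i)\ge0\quad(1\le i\le J),\qquad \varphi\Big(x_0,\sum_i v_i\Big)<0,
\end{equation}
and such that the components of
\[
Z(x)=\sum_{i=1}^Jv_i\,\frac{x_i-x_0}{x_i-x}
\]
are $O(x^{-2})$, $O(x^{-r-2})$, $O(x^{-r-2})$, respectively, as $x\to\infty$.

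\pf Take $k_0\in L(\omega_0)$ lying on no arc contained in $L$. Let $x_0=\omega_0^2$, and let $\kappa_0\in\Gamma(x_0)$ correspond to $k_0$. Let $\mathcal P$ be the space of real vector polynomials $\ell(x)$ with $\ell(x_0)=0$ whose components have degrees at most $1$, $r+1$, $r+1$. Its dimension is $2r+3$. Let $\mathcal C\subset\mathbb R\times\mathcal P^*$ be the convex cone generated by
\[
\big(v\cdot\kappa_0,\ \ \ell\mapsto v\cdot\ell(x)\big),\qquad x>0,\quad x\ne x_0,\quad\varphi(x,v)\ge0.
\]
We claim that $(-1,0)\in\mathcal C$.

Otherwise $\mathcal C$ is a proper convex cone in a finite-dimensional space, so some nonzero $(t,\ell)\in\mathbb R\times\mathcal P$ is nonnegative on it. The vector polynomial $(E,R_1,R_2)=t\kappa_0+\ell$ is nonzero. At each positive $x\ne x_0$, it has a nonnegative scalar product with every $v$ such that $\varphi(x,v)\ge0$. The cone generated by $\Gamma(x)$ is closed and convex, so the bipolar theorem gives
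\[
E(x)\ge0,\qquad (E,R_1,R_2)(x)\in E(x)\Gamma(x)\qquad(x>0,\ x\ne x_0).
\]
In particular $E\not\equiv0$. Thus $E=c_0+c_1x$ with $c_0,c_1\ge0$ not both zero, and $t=E(x_0)>0$. The function
\[
k(s)=\frac{R_1(-s^2)+sR_2(-s^2)}{c_0-c_1s^2}
\]
satisfies $k(j\omega_0)=k_0$ and $k(j\omega)\in L(\omega)$ for all $\omega>0$. If $c_0c_1>0$, it is an arc. If $c_1=0$, it is a polynomial. If $c_0=0$, it is again a polynomial, because $L$ is bounded near $\omega=0$. Each case contradicts the choice of $k_0$, and the claim follows.

By Carath\'eodory's theorem, $(-1,0)$ is a sum of at most $2r+4$ generators. Merge those with the same $x$. We obtain points $x_i$ and vectors $v_i$ with $\varphi(x_i,v_i)\ge0$, $\sum v_i\cdot\kappa_0=-1$, and $\sum v_i\cdot\ell(x_i)=0$ for all $\ell\in\mathcal P$. This proves (\ref{signs}). Finally,
\[
Z(x)=-\sum_{\nu\ge0}x^{-\nu-1}\sum_iv_i(x_i-x_0)x_i^\nu
\]
for large $x$. The first component of the inner sum vanishes for $\nu=0$, and the other two vanish for $\nu\le r$. \hfill$\Box$

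\head{Lemma 2.4} Suppose $L$ is not swept. Let $\Lambda\subset[0,1]$ be closed and let $\lambda_0\in[0,1]\setminus\Lambda$. Then there are a number $\tau>0$, a real polynomial $A$ with leading term $(-x)^m$, where $r+1\le m\le2r+4$, and a real vector polynomial $V=(V_1,V_2,V_3)$ with
\[
\deg V_1\le m-1,\qquad\deg V_2,\ \deg V_3\le m-1-r,
\]
having the following properties. Each $A_\lambda=A+\tau(\lambda-\lambda_0)$, $\lambda\in[0,1]$, has $m$ simple positive zeros. At these zeros $y$, the numbers
\begin{equation}\label{res}
\varphi\big(y,-V(y)/A'(y)\big)
\end{equation}
are all positive if $\lambda\in\Lambda$. If $\lambda=\lambda_0$, one is negative and the others are positive.

\pf Take the data of Lemma 2.3. Choose $0<x_-<x_0<x_+$, where $x_\pm$ is the nearest $x_i$ on that side of $x_0$ if there is one, and is otherwise arbitrary. Let $I$ index the points $x_i$ outside $[x_-,x_+]$. If there are none, add one with $v_i=0$. Then $1\le|I|\le2r+3$. Put $w(x)=(x-x_-)(x_+-x)$ and, for parameters $\delta_i\ge0$,
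\[
c(x)=w(x)Z(x)-\mathbf e\sum_{i\in I}\delta_i\frac{x_i-x_0}{x_i-x},\qquad
\psi(x)=\varphi(x,c(x)).
\]
The singularities of $c$ at $x_\pm$ are removable, so $\psi$ is continuous on $[x_-,x_+]$.

First let all $\delta_i=0$. Then $c(x_0)=w(x_0)\sum v_i$, so $\psi(x_0)<0$. If $x_\pm=x_i$, then $c(x_\pm)=(x_+-x_-)|x_i-x_0|v_i$, and otherwise $c(x_\pm)=0$. So $\psi(x_\pm)\ge0$. Consequently, for all small $\delta_i>0$, every minimizer of $\psi$ on $[x_-,x_+]$ is an interior point.

We can choose these $\delta_i>0$ so that the minimizer is unique. Fix all but one of them. The minimum value is a concave function of the remaining $\delta_i$, and we choose a point where it is differentiable. There, every minimizer $x$ gives the same slope $-(x_i-x_0)/(x_i-x)$, and this slope determines $x$. Denote the minimizer by $x_*$.

For $\psi(x_*)\le\mu\le\psi(x_*)+1$, set
\[
B(x)=\prod_{i\in I}(x_i-x),\qquad A=(x_*-x)B,\qquad V=B\,(c-\mu\mathbf e),\qquad m=|I|+1.
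\]
Then $V$ is a vector polynomial, and its degree bounds follow from the decay of $Z$. If $V_2=V_3=0$, every $v_i$ would be a multiple of $\mathbf e$, which is incompatible with (\ref{signs}). Hence $m\ge r+1$.

For $i\in I$, direct calculation gives
\[
-\frac{V(x_i)}{A'(x_i)}=\frac{x_i-x_0}{x_i-x_*}\,\big(-w(x_i)v_i+\delta_i\mathbf e\big).
\]
The fraction on the right is positive and $w(x_i)<0$, so (\ref{res}) is positive at $x_i$. If $\tau$ is small, it remains positive at the nearby zero of $A_\lambda$, for all $\lambda\in[0,1]$ and all $\mu$ in the given range.

Let $y(\lambda)\in(x_-,x_+)$ be the zero of $A_\lambda$ near $x_*$. Since $-B(x_*)/A'(x_*)=1$, for small $\tau$ the number (\ref{res}) at $y(\lambda)$ has the sign of $\psi(y(\lambda))-\mu$. Now $y(\lambda)=x_*$ only when $\lambda=\lambda_0$, and $\Lambda$ is compact. Thus any $\mu>\psi(x_*)$ sufficiently close to $\psi(x_*)$ has the required properties. \hfill$\Box$

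\head{Lemma 2.5} With the data of Lemma 2.4, put
\[
F_\lambda(s)=A_\lambda(-s^2)+\varepsilon sV_1(-s^2),\qquad
G(s)=\varepsilon\big(sV_2(-s^2)+V_3(-s^2)\big).
\]
Then $F_\lambda$ is monic of degree $2m$, and $\deg G\le2m-2r-1$. There is a selection $d_0$ such that, for every sufficiently small $\varepsilon>0$, the function
\[
\frac{F_\lambda+dHG}{(1+s)^{2m}}
\]
is regular for all $\lambda\in\Lambda$ and all selections $d$, but is not regular for $(\lambda,d)=(\lambda_0,d_0)$. For fixed $\varepsilon$, all these functions are uniformly bounded away from zero.

\pf The degree statements are immediate. For $k\in L(\omega)$ we have
\begin{gather}
|F_\lambda+kG-A_\lambda(x)|\le{\rm const}\cdot\varepsilon(1+\omega)^{2m-1},\label{real}\\
\im(F_\lambda+kG)=\varepsilon\omega\,V(x)\cdot\Big(1,\ \re k,\ \frac{\im k}\omega\Big).\label{imag}
\end{gather}
Fix $\lambda\in\Lambda$, and let $y_1<\dots<y_m$ be the zeros of $A_\lambda$. The sign of $-A'(y_i)$ is $(-1)^{i-1}$. By Lemma 2.4 and continuity, there are disjoint closed intervals around the points $\sqrt{y_i}$, independent of $\varepsilon$, on which (\ref{imag}) has the sign $(-1)^{i-1}$ for all $k\in L(\omega)$. Outside these intervals $|A_\lambda(x)|/(1+\omega)^{2m}$ has a positive lower bound. There, by (\ref{real}), the real part of $F_\lambda+kG$ has the sign of $A_\lambda$ when $\varepsilon$ is small.

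Hence the curve $F_\lambda+dHG$ starts on the positive real axis and passes in turn through the open right, upper, left, lower, right, \dots\ half planes. It tends to infinity in the direction $(-1)^m$, and its argument increases by $m\pi$ in total. This is the asserted regularity, and the same estimates give the uniform lower bound. The intervals and constants also serve for nearby $\lambda$, so by compactness one bound on $\varepsilon$ works for all of $\Lambda$.

For $\lambda_0$, choose $d_0$ through a point that realizes the negative minimum in (\ref{res}). On a small interval around that frequency, (\ref{imag}) has the opposite sign for $k=d_0H$. Exactly one of the $m$ half turns is then reversed. The curve still avoids zero, but its argument increases by $(m-2)\pi$. \hfill$\Box$

\vspace{0.3cm}
The last lemma accommodates integrators and relative degree.

\head{Lemma 2.6} Let $u$ range over a uniformly bounded family of continuous functions on $[0,\infty]$ that are real at both ends. If $\re u\ge c>0$ on a common neighbourhood of $0$, then for each sufficiently small $\eta>0$ the functions $(s+\eta u)/(1+s)$ are regular and uniformly bounded away from zero. If $\re u\ge c>0$ on a common neighbourhood of $\infty$, the same holds for $(1+\eta su)/(1+s)$.

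\pf Let $\omega_1$ be the endpoint of the neighbourhood in $(0,\infty)$. For small $\eta$, the first numerator has real part at least $\eta c$ for $\omega\le\omega_1$, and imaginary part at least $\omega/2$ for $\omega\ge\omega_1$. For the second numerator the corresponding bounds are $1/2$ and $\eta c\omega$. In both cases the argument of the numerator goes from $0$ to $\pi/2$. \hfill$\Box$

\vspace{0.3cm}
We can now prove the criterion. In the statement, the \emph{uncertain polynomial} is $f$ for (I) and $g$ for (II). The other polynomial is arbitrary but fixed.

\head{Theorem 2.1} Consider (I) under (H$_{\rm I}$), or (II) under (H$_{\rm II}$). The following are equivalent.
\begin{enumerate}
\item[(a)] The family $L=HD$ is swept.
\item[(b)] For plants of every order, the specification holds on an interval family of the uncertain polynomial whenever it holds at its four Kharitonov polynomials.
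\item[(c)] There is a closed proper subset $\Lambda\subset[0,1]$ with the following property. Let the plant have order at most $4r+9$, and let only the constant coefficient of the uncertain polynomial vary, as $(1-\lambda)\underline c+\lambda\overline c$. If the specification holds for all $\lambda\in\Lambda$, then it holds for all $\lambda\in[0,1]$.
\end{enumerate}

\pf (a)$\Rightarrow$(b). We first show that the specification passes from the endpoints of a segment of uncertain polynomials to the whole segment, provided that their difference is even or odd.

Fix $\omega_0\in(0,\infty)$ and $z\in D(\omega_0)$, and choose an arc $k=p/(a^2-s^2)$ in $L$ through $H(j\omega_0)z$. The real rational function $k/H$ takes values in $D(\omega)$ wherever $\omega>0$ and $H(j\omega)\neq0$. It is therefore bounded on the axis and extends to a selection. For this selection, the numerators in (I) and (II) are
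\[
\frac{U}{a^2-s^2}\Big[(a^2-s^2)s^lf+pg\Big]\qquad\text{and}\qquad
\frac{N}{a^2-s^2}\Big[(a^2-s^2)g+pf\Big].
\]
At the two endpoints, the bracketed polynomials satisfy the hypotheses of Lemma 2.2, with $\nu=n+l$ and $\nu=n+e$ respectively. Hence $Mf+zNg$, respectively $zMf+Ng$, is nonzero at $j\omega_0$ along the segment.

Since $\omega_0$ and $z$ were arbitrary, the function in (I) or (II) has no zero in $(0,\infty)$, for any selection and any point of the segment. Its values at $0$ and $\infty$ are affine along the segment, and so remain positive. It is regular by homotopy.

Applying this in the even direction and then in the odd direction proves the specification on the convex hull of the four Kharitonov polynomials. By Lemma 2.1 this hull has the same value sets as the whole interval family. Thus the function in (I) or (II) is zero-free for every member of the family, and it is positive at $\infty$. A further homotopy gives (b).

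(b)$\Rightarrow$(c). Take $\Lambda=\{0,1\}$.

(c)$\Rightarrow$(a). Suppose $L$ is not swept, and let $\Lambda$ be any closed proper subset of $[0,1]$. Choose $\lambda_0\in[0,1]\setminus\Lambda$ and apply Lemma 2.5. Write $k=dH$ and $X_0=F_\lambda+kG$. All estimates below are uniform over the pairs $(\lambda,d)$ with $\lambda\in\Lambda$, together with the pair $(\lambda_0,d_0)$.

For (I), define successively, for $1\le i\le l$,
\[
X_i=sX_{i-1}+\eta_ik=X_{i-1}(s+\eta_iu_i),\qquad u_i=k/X_{i-1}.
\]
When $l>0$, the compact set $L(0)$ lies in the open right half plane, and $X_0(0)=A_\lambda(0)+O(\varepsilon)$ with $A_\lambda(0)>0$. So, for small $\varepsilon$, $\re u_1$ has a positive lower bound near $\omega=0$. For $i>1$ we have $u_i\to1/\eta_{i-1}$ as $\omega\to0$. By induction $|X_{i-1}|/(1+\omega)^{2m+i-1}$ has a positive lower bound, so $u_i$ is bounded and vanishes at $\infty$. Lemma 2.6 therefore applies at each step, with a sufficiently small $\eta_i>0$. Put
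\[
f=F_\lambda,\qquad g=s^lG+\sum_{i=1}^l\eta_is^{l-i}.
\]
Since $l\le2r<2m$, we have $\deg g<\deg f=2m$. Moreover $Mf+dNg=UX_l$.

For (II), note that $e\le2r<2m$, and define, for $1\le i\le e+1$,
\[
X_i=X_{i-1}+\eta_iks^{2m-e+i}=X_{i-1}(1+\eta_isu_i),\qquad u_i=\frac{ks^{2m-e+i-1}}{X_{i-1}}.
\]
The $u_i$ are again bounded, by induction. As $\omega\to\infty$ we have $u_1-d/N_*\to0$, where $N_*>0$ is the leading coefficient of $N$, and $u_i\to1/\eta_{i-1}$ for $i>1$. Since $D(\infty)$ lies in the open right half plane, Lemma 2.6 applies at each step. Put
\[
g=F_\lambda,\qquad f=G+\sum_{i=1}^{e+1}\eta_is^{2m-e+i}.
\]
Then $\deg g<\deg f=2m+1$, and $dMf+Ng=NX_{e+1}$.

In both cases the function in the specification equals $X_0/(1+s)^{2m}$ times a regular function. By Lemma 2.5, the specification holds for every $\lambda\in\Lambda$ and fails for $\lambda_0$. Only the constant coefficient of the uncertain polynomial depends on $\lambda$, and the order is at most $2m+1\le4r+9$. Thus (c) fails. \hfill$\Box$

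\vspace{0.3cm}
When the sets are discs that avoid zero, the two halves of Theorem 2.1 combine.

\head{Theorem 2.2} Let $C=N/(s^lU)$ be proper, where $N$ and $U$ are Hurwitz with positive coefficients. Let every $D(\omega)$ be a closed disc, possibly a point, which contains $1$ but not $0$. Then the sixteen Kharitonov plants decide (I) for every interval plant if and only if both families
\[
\frac NU\,D\qquad\text{and}\qquad\frac{s^lU}N\,D^{-1}
\]
are swept, where $D^{-1}(\omega)=\{1/z:z\in D(\omega)\}$. This applies, in particular, to the mixed sensitivity discs (\ref{mixed}) for every $\gamma>\max(\|W_1\|_\infty,\|W_2\|_\infty)$.

\pf The sets $D^{-1}(\omega)$ are again discs. The symmetric discs at $0$ and $\infty$ lie in the open right half plane, so (H$_{\rm I}$) holds for $D$ and (H$_{\rm II}$) holds for $D^{-1}$. Every selection of $D$ is homotopic to $1$, hence regular. Dividing by it shows that (I) for $D$ is equivalent to (II) for $D^{-1}$.

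Necessity follows from Theorem 2.1 by fixing the numerator, and then the denominator. For sufficiency, apply Theorem 2.1 to the denominator for each Kharitonov numerator, and then to the numerator for each $f\in K_f$. \hfill$\Box$

\head{Remark 2.1} An arc in $L$ has $\deg p\le2r+2$. So, unlike (b), condition (a) involves a bounded number of real parameters. We illustrate it in three cases.
\begin{enumerate}
\item[1)] If $D=\{1\}$, then $H$ itself must be an arc, that is, it must have at most one pole. This recovers the first-order compensator theorem of \cite{BHKT} for the controllers considered here.
\item[2)] If $D$ is constant and $H$ is a polynomial, then $L$ is swept. For $z_1+jz_2\in D$ with $z_1,z_2$ real, use
\[
k=H\cdot\Big(z_1+\frac{2z_2\omega_0s}{\omega_0^2-s^2}\Big).
\]
\item[3)] Let $L(\omega)=\{|k|\le\rho(\omega)\}$, where $\rho$ is bounded, positive at finite frequencies, and $\rho^{-2}$ is concave in $x$. First-order low-pass weights are examples. Given $0\ne k_0\in L(\omega_0)$, let $\ell(x)\ge\rho^{-2}$ be a supporting line at $x_0=\omega_0^2$, and let $q$ be the real polynomial of degree at most one with $q(j\omega_0)=k_0$. Put
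\[
E(x)=\frac12\Big(\frac{|q(j\omega)|^2}{|k_0|^2}+\frac{\ell(x)}{\ell(x_0)}\Big).
\]
Then $q(s)/E(-s^2)$ is an arc through $k_0$, and $|q/E|^2\le1/\ell\le\rho^2$ by the arithmetic-geometric mean inequality. So $L$ is swept. If $\rho(\infty)=0$, the unstable poles are indispensable: a stable arc in $L$ has the form $c/(s+a)$, and such arcs reach only two quadrants.
\end{enumerate}

Finally we return to the norm studied in \cite{Wang}. We set $\|WS\|_\infty=\infty$ when $Mf+Ng$ is not Hurwitz.

\head{Theorem 2.3} Let $C$ be as in Theorem 2.2, with $N$ and $U$ coprime, and let $W$ be a nonzero stable proper real rational weight. The supremum of $\|WS\|_\infty$ over every interval plant is attained at a Kharitonov plant if and only if $|W(j\omega)|$ is constant and $C=c/s^l$ for a constant $c$.

\pf Normalize $\|W\|_\infty=1$ and put $w=|W(j\omega)|$. For $0<\eta<1$, the bound $\|WS\|_\infty<1/\eta$ is (I) for
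\[
D_\eta=\{z:|z-1|\le\eta w|z|\}.
\]
This disc has centre $1/(1-\eta^2w^2)$ and radius $\eta w/(1-\eta^2w^2)$, and $D_\eta^{-1}=\{z:|z-1|\le\eta w\}$.

Sufficiency: If $w=1$ and $C=c/s^l$, both families in Theorem 2.2 are swept, by Remark 2.1. So the sixteen plants decide every level greater than one, and $\|S\|_\infty\ge1$ always. (This direction also follows from \cite{Wang}.)

Necessity: By Theorem 2.2, both families are swept for every $\eta\in(0,1)$. Write each arc as $p/E$, where $E=\theta+(1-\theta)x$ and $0<\theta<1$. Then $E\ge\min(1,x)$.

Suppose $w$ is not constant, and put $\nu=\deg N-\deg U$. Every arc $k=p/E$ in $(N/U)D_\eta$ has $\deg p\le\nu+2$. On a compact frequency interval where $w<1$, these discs are bounded uniformly in $\eta$. Hence the coefficients of $p$ are bounded independently of $\eta$ and of the arc. It follows that
\[
|\im k(j\omega)|\le\frac{\rm const}{\omega}\quad(\omega\le1),\qquad
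\Big|\im\frac{k(j\omega)}{(j\omega)^\nu}\Big|\le{\rm const}\cdot\omega\quad(\omega\ge1),
\]
because the constant term of $p$ in the first case, and its term of degree $\nu+2$ in the second, contribute only to the real part. A disc contains a point whose imaginary part is at least the radius in modulus. Also, $|N/U|/(1+\omega)^\nu$ has a positive lower bound. Since the family is swept, we obtain
\[
\frac{\eta w}{1-\eta^2w^2}\le{\rm const}\cdot\max(\omega,1/\omega).
\]
Letting $\eta\to1$ shows that $w<1$ on $(0,\infty)$, so $w=1$ at $0$ or at $\infty$. Near that end, $1-w^2$ is at least a positive multiple of $\min(\omega,1/\omega)$. But $1-w^2$ is a rational function of $\omega^2$ vanishing there, so it is $O(\min(\omega,1/\omega)^2)$. This contradiction proves $w\equiv1$.

Both $D_\eta$ and $D_\eta^{-1}$ are now positive multiples of $\Delta_\eta=\{|z-1|\le\eta\}$. So $H\Delta_\eta$ is swept for $H=N/U$ and for $H=s^lU/N$. Let $\eta\to0$ and take a convergent subsequence of the coefficients of arcs. This gives $H=p/(\theta-(1-\theta)s^2)$ with $0\le\theta\le1$. Hence $\deg U\le1$ and $\deg N\le1$.

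If either degree equals one, then one of the two functions $H$ is a positive multiple of
\[
\frac{s^i(1+\sigma s)}{s+b},\qquad i\in\{0,l\},\quad b>0,\quad\sigma\ge0,\quad b\sigma\ne1.
\]
An arc in $H\Delta_\eta$ then has the form $s^iq/E$, where $q=q_0+q_1s+q_2s^2$, and $q_2=0$ if $\sigma=0$. At each frequency its quotient by $H$ is a positive multiple of $Y=q(s)(s+b)(1-\sigma s)$. Therefore
\begin{equation}\label{Y}
\re Y(j\omega)=(q_0-q_2x)(b+\sigma x)-q_1(1-b\sigma)x\ge0\qquad(x>0).
\end{equation}
At $\omega_0=1$, choose arcs corresponding to the two points of $\Delta_\eta$ with arguments $\pm\arcsin\eta$. Rescale $q$ by a positive number to have a unit coefficient vector, and let $\eta\to1$ along a subsequence. We get two polynomials $q^\pm$ with unit coefficient vectors which satisfy (\ref{Y}), and for which $Y^\pm(j)\in\pm j[0,\infty)$.

Each $\re Y^\pm$ vanishes at $x=1$, so it is a nonnegative multiple of $(x-1)^2$. If $\sigma=0$, it is affine in $x$, hence zero, and this forces $q^\pm=0$, which is impossible. If $\sigma>0$, the linear map $q\mapsto\re Y$ in (\ref{Y}) is injective, so $q^+=q^-$. Then $Y^\pm(j)=0$, which gives $q^\pm=q_2(s^2+1)$ with $q_2\neq0$. But now $\re Y^\pm=q_2(1-x)(b+\sigma x)$ changes sign, contrary to (\ref{Y}). Thus $N$ and $U$ are constants. \hfill$\Box$

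\section{Conclusions}

Under (H$_{\rm I}$) for denominators and (H$_{\rm II}$) for numerators, a convex specification has a Kharitonov vertex test exactly when the associated sets are swept by arcs $p(s)/(a^2-s^2)$. If they are not, every prescribed finite test fails for a plant of bounded order with one uncertain coefficient. For minimum-phase controllers whose poles are stable or at the origin, this settles the sixteen-plant test for mixed sensitivity at all levels above the norms of the weights. For the same controllers it identifies all cases in which the worst weighted sensitivity is always found at a Kharitonov plant.

The criterion does not cover nonconvex or unbounded sets of gains. These arise, for example, from the bound $\|WS\|_\infty<\gamma$ when the denominator is uncertain and $\gamma\le\|W\|_\infty$. Nor does it cover uncertain denominators when the controller has nonzero poles in the closed right half plane, or uncertain numerators when it has zeros in that half plane.

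\end{document}
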